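# A Sharp Golden-Ratio Bound for the ADMM Variable z − u on Linear and Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Boley's matrix recurrence for ADMM is carried by the vector $w=z-u$, whose convergence has been described as monotonic and later as almost monotonic. We determine how nearly this is true for unrelaxed ADMM with a fixed penalty, on a solvable linear or convex quadratic program in standard form. The error in $w$ can grow by an arbitrarily large factor in one pass. However, it never exceeds $(1+\sqrt5)/2$ times the larger of any two consecutive earlier errors, and this constant is best possible. With $L\ge2$ consecutive errors the best constant is $1+\Theta(2^{-L})$. The lower bounds hold for nondegenerate linear programs with a unique solution, started from zero. Two passes also suffice for semidefinite programs that have a primal/dual solution, with a dimension-free constant between $5/3$ and $7$. Box constraints need exactly three passes, and no number of passes gives a constant valid for all polyhedral cones.

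## 1 Introduction

Consider the alternating direction method of multipliers (ADMM) [4] applied to

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}$$

where $Q$ is symmetric positive semi-definite, $A$ has full row rank, and a solution exists. Let $z_k,u_k$ be the primal and scaled dual iterates, and let $z^*,u^*$ be any fixed point of the iteration. The classical monotonicity result comes from Douglas–Rachford splitting [5, 10].

**Theorem 1.** Let $s_k=z_k+u_k$ and $s^*=z^*+u^*$. Then $\|s_k-s^*\|$ and $\|s_{k+1}-s_k\|$ are nonincreasing.

The pair $(z_k,u_k)$ has the same two properties [6, 11]. Boley [2] built his spectral analysis of ADMM on a different combination, $w_k=z_k-u_k$. This is the only vector passed to the equality-constrained subproblem. For a linear program, its error is exactly the primal/dual error of that subproblem's output (Lemma 2c). With $w^*=z^*-u^*$, he reported that

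$$a_k=\|w_k-w^*\|\qquad\text{and}\qquad d_k=\|w_{k+1}-w_k\|$$

both behave monotonically. His bound on the norm of the recurrence matrix explains this for $a_k$ while the active set is optimal, and for $d_k$ while the active set stays fixed. The preprint of [3] uses the weaker phrase "almost monotonic". Later work gives local or global linear rates in many settings, e.g. [7, 9, 11], and $w$ appears as the reflected iterate in [11]. We know of no earlier bound on how far $a_k$ or $d_k$ can rebound relative to its recent values.

We ask for which $L$ and $C$ one always has

$$a_l\le C\max\{a_k,\dots,a_{k+L-1}\}\qquad\text{for all }l\ge k.\tag{2}$$

Monotonic convergence is the case $L=C=1$. Theorem 1 does not give (2), because $a_k$ can vanish while $\|s_k-s^*\|$ is large.

Let $C_L$ be the least constant valid for all problems (1), all starting points and all fixed points. We prove that

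$$C_1=\infty,\qquad C_2=\varphi=\frac{1+\sqrt5}{2},\qquad C_L=1+\Theta(2^{-L})\quad(L\ge2).$$

In particular, for no fixed $L$ is the running maximum of $L$ errors always monotonic. For $L=2$ we find the best bound on later errors as a function of $a_k$ and $a_{k+1}$. We also give a bound for $d_k$ with optimal coefficients. Section 3 contains the upper bounds and Section 4 the matching linear programs. Section 5 shows how the answer depends on the constraint $x\ge0$, and Section 6 traces a small example.

Vector norms are Euclidean. Absolute values and inequalities of vectors are taken entrywise.

## 2 ADMM Iteration

The penalty $\rho>0$ is fixed, and no relaxation is used.

**Algorithm 1: Pass $k+1$ of ADMM**

1. Solve $(Q+\rho I)x_{k+1}+A^Tp_{k+1}=\rho w_k-c$, $\ Ax_{k+1}=b$.
2. Set $s_{k+1}=x_{k+1}+u_k$.
3. Set $z_{k+1}=\max\{0,s_{k+1}\}$ and $u_{k+1}=\min\{0,s_{k+1}\}$.

We start from any vector $s_0$, split as in step 3, so that $w_k=|s_k|$ for all $k$. We call $s_0=0$ a *cold start*. The fixed points correspond to the primal/dual solutions of (1).

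By [2, equation (3) and Lemma 3], step 1 has the form $x_{k+1}=Nw_k+h$, where $h$ is constant and $N$ is symmetric with eigenvalues in $[0,1]$. For a linear program, $N$ is the orthogonal projector onto the nullspace of $A$, and $h=A^+b-Nc/\rho$. With $R=2N-I$ we have $\|R\|_2\le1$ and the familiar recurrence (see e.g. [11])

$$s_{k+1}=\tfrac12(s_k+R|s_k|)+h.\tag{3}$$

Write

$$e_k=s_k-s^*,\qquad \varepsilon_k=w_k-w^*,\qquad \Delta_k=s_{k+1}-s_k,\qquad \delta_k=w_{k+1}-w_k.$$

Then

$$e_{k+1}=\tfrac12(e_k+R\varepsilon_k),\qquad \Delta_{k+1}=\tfrac12(\Delta_k+R\delta_k).\tag{4}$$

**Lemma 2.** For every $k$,

a. $a_k\le\|e_k\|$ and $\|e_{k+1}\|\le\frac12(\|e_k\|+a_k)$;

b. $d_k\le\|\Delta_k\|$ and $\|\Delta_{k+1}\|\le\frac12(\|\Delta_k\|+d_k)$;

c. if $Q=0$, then $a_k^2=\|x_{k+1}-x^*\|^2+\|A^T(p_{k+1}-p^*)\|^2/\rho^2$, where $x^*,p^*$ solve step 1 for $w^*$.

*Proof:* Parts a and b follow from (4), since taking absolute values is nonexpansive. For part c, step 1 gives $\varepsilon_k=(x_{k+1}-x^*)+A^T(p_{k+1}-p^*)/\rho$, and the two terms are orthogonal. ∎

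Parts a and b contain Theorem 1. Hence a bound on $\|e_j\|$ is a bound on every $a_l$ with $l\ge j$, and likewise for $\|\Delta_j\|$ and $d_l$.

## 3 Bounds from Two Consecutive Passes

The vector $w_k$ does not show which entries of $s_k$ have the wrong sign. The next proof rests on the fact that, one pass later, these entries have norm at most $a_k$. Define

$$\Phi(\alpha,\beta)=\frac\alpha2+\sqrt{\frac{\alpha^2}{4}+\beta^2}.$$

**Theorem 3.** For all $l\ge k+2$,

$$a_l\le\|e_{k+2}\|\le\Phi(a_k,a_{k+1})\le\varphi\max\{a_k,a_{k+1}\}.$$

*Proof:*

1. Choose $\Sigma=\operatorname{diag}(\pm1)$ with $\Sigma s^*=w^*$. Put $t_j=\Sigma s_j$, $y_j=\max\{0,-t_j\}$, $U=\Sigma R$ and $T=(I+U)/2$. Since $t_j=w_j-2y_j$, equation (4) becomes
$$\Sigma e_{j+1}=t_{j+1}-w^*=T\varepsilon_j-y_j.\tag{5}$$

2. Let $v=(I-T)\varepsilon_k$, so that $\|v\|\le a_k$. By (5),
$$t_{k+1}=(w_k-y_k)-v\ge-v.$$
Hence $0\le y_{k+1}\le\max\{0,v\}$, which gives $|y_{k+1}-v/2|\le|v|/2$. Thus $\|y_{k+1}-v/2\|\le a_k/2$.

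3. For any vectors $\xi,\eta$, the bound $\|U\|_2\le1$ and the parallelogram law give
$$\|T\xi+(I-T)\eta\|\le\tfrac12\big(\|\xi+\eta\|+\|\xi-\eta\|\big)\le\sqrt{\|\xi\|^2+\|\eta\|^2}.$$

4. By (5) again,
$$\Sigma e_{k+2}=\big[T\varepsilon_{k+1}-(I-T)\varepsilon_k/2\big]-\big[y_{k+1}-v/2\big].$$
The two brackets have norms at most $\sqrt{a_{k+1}^2+a_k^2/4}$ and $a_k/2$. Finally, $\Phi$ is increasing and homogeneous, and $\Phi(1,1)=\varphi$. ∎

The differences of consecutive iterates satisfy a bound of the same kind.

**Theorem 4.** For all $l\ge k+1$, we have $d_l^2\le d_{k+1}^2+\frac12d_k^2$.

*Proof:* This time choose $\Sigma$ with $\Sigma s_{k+1}=w_{k+1}$. Then $\Sigma\Delta_k\ge\delta_k$ and $\Sigma\Delta_{k+1}\le\delta_{k+1}$. With (4) this gives

$$\tfrac12(I+\Sigma R)\delta_k\le\Sigma\Delta_{k+1}\le\delta_{k+1}.$$

If a number lies between two others, its square is at most the sum of their squares. So $\|\Delta_{k+1}\|^2\le d_k^2+d_{k+1}^2$. For $l\ge k+2$, Lemma 2b yields

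$$d_l^2\le\|\Delta_{k+2}\|^2\le\tfrac12\big(\|\Delta_{k+1}\|^2+d_{k+1}^2\big)\le d_{k+1}^2+\tfrac12d_k^2.$$

The case $l=k+1$ is trivial. ∎

**Remark 5.** Suppose $\|e_{k+1}\|=r\|e_k\|$ with $r>1/2$. Lemma 2a then gives $a_l\le ra_k/(2r-1)$ for all $l\ge k$. When ADMM is slow, $r$ is close to 1 and any rebound is small. This accounts for the monotonic appearance of slow error traces such as the one in [2].

## 4 Linear Programs that Match the Bounds

In this section $Q=0$ and $\rho=1$. By (4), the errors are determined by $N$, $s^*$ and $e_0$. Every orthogonal projector $N$ and every vector $s^*$ can occur together: take $A$ with nullspace equal to the range of $N$, and set $b=Az^*$, $c=-u^*$.

We call a linear program *regular* if it has a fixed point $s^*$ with no zero entry, such that the columns of $A$ at the positive entries of $s^*$ form a nonsingular square matrix. Its primal and dual solutions are then unique and strictly complementary.

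The next lemma lets us design examples without attending to regularity or to the starting point. Its first step uses the fact that a small perturbation can shrink the solution set while barely moving a finite part of a run. Kang and Yang [8] use this effect to construct slow regions.

**Lemma 6.** Take a solvable linear program, a fixed point $s^*$, any starting point, and an integer $K$. There are regular linear programs whose cold-start values $\tilde a_{j+1},\tilde d_{j+1}$ are arbitrarily close to $a_j,d_j$ for all $0\le j\le K$. If $A$ is $(n-1)\times n$ and $s^*>0$, then $n+3$ variables suffice.

*Proof:*

1. Finitely many iterates depend continuously on $(N,s^*,e_0)$, so we may assume that $s^*$ has no zero entry. We may also append uncoupled variables with zero initial error, and their errors stay zero. A variable whose entries in $(N,s^*)$ are $(0,-1)$ adds a row to $A$ and no positive entry to $s^*$. One with entries $(1,1)$ adds a positive entry and no row.

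   In this way we make the number of rows equal to the number of positive entries. In the special case of the lemma, one new variable is enough. A small perturbation of $A$, with $s^*$ held fixed, now makes the program regular.

2. To obtain a cold start, append two more variables, with unit vectors $i_1,i_2$, and pad the old vectors with zeros. Put
$$N_0=\operatorname{diag}(N,0,1),\qquad v=e_0+Nz^*+(I-N)u^*,\qquad \Omega=v(i_1-i_2)^T-(i_1-i_2)v^T.$$
For small $\tau>0$, define a linear program by
$$\tilde N=e^{\tau\Omega}N_0e^{-\tau\Omega},\qquad \tilde s^*=s^*+(i_1-i_2)/\tau.$$
Its constraint matrix can be taken to be $\begin{pmatrix}A&0&0\\0&1&0\end{pmatrix}e^{-\tau\Omega}$, so it is regular for small $\tau$.

3. From $\tilde N=N_0+\tau(\Omega N_0-N_0\Omega)+O(\tau^2)$ we get
$$\tilde Ni_1=-\tau Nv+O(\tau^2),\qquad (I-\tilde N)i_2=\tau(I-N)v+O(\tau^2).$$
After a cold start, (4) therefore gives
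$$\tilde e_1=-\tilde N\tilde z^*-(I-\tilde N)\tilde u^*=v-Nz^*-(I-N)u^*+O(\tau)=e_0+O(\tau).$$

4. With $N_0$ in place of $\tilde N$, the map from one error to the next is nonexpansive and sends $e_j$ to $e_{j+1}$. Using $\tilde N$ changes its value at a vector $e$ by at most $\|\tilde N-N_0\|_2\|e\|$. By induction, $\tilde e_{j+1}=e_j+O(\tau)$ for $j\le K+1$. Hence also $\tilde\varepsilon_{j+1}=\varepsilon_j+O(\tau)$. ∎

We now show that Theorem 3 is sharp for every pair of positive errors.

**Theorem 7.** Restrict attention to regular linear programs with a cold start.

a. For any $\alpha,\beta>0$, programs in five variables give triples $(a_1,a_2,a_3)$ arbitrarily close to $(\alpha,\beta,\Phi(\alpha,\beta))$.

b. The ratio $d_{k+1}/d_k$ is unbounded. If $d_{k+2}^2\le c_1d_{k+1}^2+c_0d_k^2$ always holds, then $c_1\ge1$, and $c_1=1$ forces $c_0\ge\frac12$.

*Proof of a:* Choose $\psi\in(0,\pi/4)$ with $\tan2\psi=2\beta/\alpha$. Take

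$$\nu=(\sin\psi,\cos\psi),\qquad N=\nu\nu^T,\qquad s^*=w^*=\alpha(\cos\psi,\sin\psi)+\beta\nu.$$

Step 1 of Algorithm 1 reads $x_{k+1}=w^*+N\varepsilon_k$. Start from $s_0=-w_0$, where

$$w_0=w^*+\alpha(\cos\psi,-\sin\psi)>0.$$

Then $a_0=\alpha$ and $N\varepsilon_0=0$. So

$$s_1=w^*-w_0=\alpha(-\cos\psi,\sin\psi),\qquad \varepsilon_1=-\beta\nu,\qquad a_1=\beta.$$

Next, $x_2=w_1$ and $s_2=w_1+u_1=(0,\alpha\sin\psi)$. Therefore

$$a_2^2=(\alpha\cos\psi+\beta\sin\psi)^2+\beta^2\cos^2\psi=\frac{\alpha^2}{2}+\beta^2+\alpha\Big(\frac\alpha2\cos2\psi+\beta\sin2\psi\Big).$$

The last parenthesis equals $\sqrt{\alpha^2/4+\beta^2}$, so $a_2=\Phi(\alpha,\beta)$. Now apply Lemma 6.

*Proof of b:* For small $\gamma>0$ take $A=(\sin\frac\gamma2,\ \cos\frac\gamma2)$, so that

$$R=\begin{pmatrix}\cos\gamma&-\sin\gamma\\-\sin\gamma&-\cos\gamma\end{pmatrix}.$$

Put $\eta=\tan\gamma$, $\kappa=2\eta/(1+\cos\gamma)$ and $\lambda=1+\frac\kappa2\sin\gamma$. Choose $h$ so that (3) maps $s_0=(\eta/2+\kappa,\ \lambda)$ to $s_1=(\eta/2,\ -\lambda)$. Then $\Delta_0=(-\kappa,-2\lambda)$ and $\delta_0=(-\kappa,0)$.

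By (4), $\Delta_1=(-\eta,-1)$. Hence $s_2=(-\eta/2,\ -\lambda-1)$ and $\delta_1=(0,1)$. Since $R\delta_1=(\cos\gamma)\Delta_1$, we get $\Delta_2=\frac12(1+\cos\gamma)\Delta_1$, and $s_3$ has the same signs as $s_2$. Thus

$$d_0^2=\kappa^2=\gamma^2+O(\gamma^4),\qquad d_1=1,\qquad d_2^2=\Big(\frac{1+\sec\gamma}{2}\Big)^2=1+\frac{\gamma^2}{2}+O(\gamma^4).$$

This $h$ comes from $b=Ah$ and $c=tA^T-h$, where the scalar $t$ is large enough that $c\ge0$. The program may be infeasible. So we append a variable with cost zero, starting value zero, and coefficient $-\tau<0$ in $A$. The new program is feasible and bounded, and its iterates tend to $(s_j,0)$ as $\tau\to0$. Apply Lemma 6 and let $\gamma\to0$. ∎

To treat longer windows we need a run in which the error rises for many passes. We use a feasibility problem on a line, arranged so that the constraints are released one pass at a time.

**Lemma 8.** For every $L\ge1$ there is a linear program with $L+2$ variables and $L+1$ equations, a fixed point $s^*>0$, and a run such that

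$$a_1<a_2<\dots<a_{L+1}\qquad\text{and}\qquad a_{L+1}>(1+2^{-L-12})\,a_L.$$

*Proof:*

1. *Scalar sequences.* Let $r=3/8$. Put $\eta_j=r^j$ for $0\le j<L$, $\eta_L=2^{-L}$, and $\eta_j=0$ for $j>L$. Then $r^j\le\eta_j\le2^{-j}$ for $j\le L$. Define
$$\xi_j=\sum_{l\ge j}\eta_l\le2^{1-j},\qquad Y_j=\sum_{l\ge j}2^{l-j}\eta_l\le4r^j+2^{-j}\le5\cdot2^{-j}.$$
Note that $Y_j\ge\xi_j$ and $Y_j-2Y_{j+1}=\eta_j=\xi_j-\xi_{j+1}$.

2. *The program.* Number the coordinates $0,\dots,L+1$. Let $\nu>0$ be the unit vector with $\nu_i^2=\frac13(\frac23)^i$ for $i\ge1$. Put
$$V_j=\sum_{i>j}\nu_i^2\le\tfrac23,\qquad P_j=Y_j-Y_{j+1}-V_j\xi_j,$$
so that $P_{L+1}=0$. Define a vector $\bar x$ by $\bar x_0=0$ and, for $0\le j\le L$,
$$\nu_{j+1}\bar x_{j+1}=P_j-P_{j+1}=(1-V_j)\eta_j+Y_{j+2}-\nu_{j+1}^2(\eta_{j+1}+\xi_{j+2}).$$
Then $\bar x\ge0$, because $(1-V_j)\eta_j\ge r^j/3\ge3^{-j-2}\ge\nu_{j+1}^2\eta_{j+1}$ and $Y_{j+2}\ge\xi_{j+2}$. For $i\ge1$ we also have $\nu_i\bar x_i\le\eta_{i-1}+Y_{i+1}\le\frac92\,2^{-i}$, so $\bar x_i^2\le61r^i$.

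   Let $Ax=b$ describe the line $\bar x+\mathbb R\nu$, and let $c=0$. Step 1 of Algorithm 1 is the orthogonal projection onto this line. We take the fixed point $s^*=\bar x+\Lambda\nu$ with $\Lambda=1600$.

3. *The run.* Let $\Pi_j$ set the coordinates $0,\dots,j$ to zero. For $j\ge0$ define the vectors
$$x_{j+1}=\bar x+\xi_j\nu\ge0,\qquad y_j=\sum_{l\ge j}\Pi_lx_{l+1},\qquad s_{j+1}=x_{j+1}-y_j.$$
Since $\nu^T\Pi_lx_{l+1}=P_l+V_l\xi_l=Y_l-Y_{l+1}$, we have $\nu^Ty_j=Y_j$.

   Moreover $s_{j+1}=(I-\Pi_j)x_{j+1}-y_{j+1}$ is a difference of nonnegative vectors with disjoint supports. Hence $u_{j+1}=-y_{j+1}$ and
$$w_{j+1}=x_{j+1}-y_j+2y_{j+1},\qquad \nu^T(w_{j+1}-\bar x)=\xi_j-Y_j+2Y_{j+1}=\xi_{j+1}.\tag{6}$$
So the projection of $w_{j+1}$ onto the line is $x_{j+2}$, and $s_{j+2}=x_{j+2}+u_{j+1}$. Thus $s_1,s_2,\dots$ is a run of ADMM.

4. *The errors.* We have
$$\|\Pi_lx_{l+1}\|\le\Big(\sum_{i>l}61r^i\Big)^{1/2}+\xi_l\le9r^{l/2},$$
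and therefore $\|y_j\|\le24r^{j/2}$. Since $0\le y_j\le y_{j-1}$, equation (6) gives, for $j\ge1$,
$$0\le a_j^2-(\Lambda-\xi_j)^2\le\|y_{j-1}\|^2\le1536r^j.$$
For $1\le j\le L$ we have $\xi_j\le1$ and $r^j\le\eta_j$, so
$$a_{j+1}^2-a_j^2\ge(2\Lambda-2)\eta_j-1536r^j\ge\Lambda\eta_j>0.$$
Also $a_L^2\le(\Lambda-\xi_L)^2+1536\xi_L\le\Lambda^2$. Hence $a_{L+1}^2/a_L^2\ge1+2^{-L}/1600>(1+2^{-L-12})^2$. ∎

Combining these results answers the question of Section 1.

**Theorem 9.** We have $C_1=\infty$ and $C_2=\varphi$. For every $L\ge2$,

$$1+2^{-L-12}\le C_L\le1+(\varphi-1)2^{2-L}.$$

These statements remain true if $C_L$ is defined using only regular linear programs with at most $L+5$ variables and a cold start.

*Proof:* Let $L\ge2$, and let $\mu$ be the maximum in (2). Theorem 3 gives $\|e_{k+2}\|-\mu\le(\varphi-1)\mu$. By Lemma 2a,

$$\|e_{j+1}\|-\mu\le\tfrac12(\|e_j\|-\mu)\qquad\text{for }k+2\le j<k+L.$$

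This proves the upper bounds. Theorem 7a gives $C_1=\infty$ when $\alpha/\beta\to0$, and $C_2\ge\varphi$ when $\alpha=\beta$. Lemmas 6 and 8 give the remaining lower bound. ∎

## 5 Other Constraints

We now apply ADMM to $\min f(x)+g(z)$ subject to $x=z$, where $f,g$ are closed proper convex functions, and we assume that a fixed point exists. Write $\operatorname{prox}_f(v)$ for the minimizer of $f(x)+\frac\rho2\|x-v\|^2$. Steps 1 and 3 of Algorithm 1 become

$$x_{k+1}=\operatorname{prox}_f(w_k),\qquad z_{k+1}=\operatorname{prox}_g(s_{k+1}),\qquad u_{k+1}=s_{k+1}-z_{k+1}.$$

The maps $\mathcal R=2\operatorname{prox}_f-I$ and $W=2\operatorname{prox}_g-I$ are nonexpansive [5, 10]. We have $w_k=W(s_k)$ and $s_{k+1}=\frac12(s_k+\mathcal R(w_k))$. Putting $q_k=\mathcal R(w_k)-\mathcal R(w^*)$, we obtain

$$e_{k+1}=\tfrac12(e_k+q_k),\qquad \|q_k\|\le a_k\le\|e_k\|.\tag{7}$$

So Lemma 2a still holds.

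**Separable piecewise linear terms.** Suppose $g$ is a sum of piecewise linear functions of single coordinates. Then $W$ acts on each coordinate as a continuous piecewise linear function with slopes $\pm1$. This function has two pieces for a sign constraint, and three for a box constraint or an $\ell_1$ penalty. The number of pieces determines the number of passes needed.

**Theorem 10.** Let $J\ge2$, and suppose that each coordinate of $W$ has at most $J$ pieces. Then (2) holds with $L=J$ and $C=4$, for every $f$. There is a one-variable problem of this kind for which (2) with $L=J-1$ fails for every $C$. For $J=3$ it can be taken to be a linear program with a box constraint.

*Proof:*

1. Take $k=0$, and for the moment let all symbols denote one fixed coordinate. By (7), for $i<j$,
$$2^je_j=2^ie_i+\sum_{l=i}^{j-1}2^lq_l.\tag{8}$$
Two of the $J+1$ numbers $s^*,s_0,\dots,s_{J-1}$ lie in the same piece. If they are $s^*$ and $s_j$, then $|e_j|=|\varepsilon_j|$. If they are $s_i$ and $s_j$ with $i<j$, then $|e_i-e_j|=|\varepsilon_i-\varepsilon_j|$, and (8) gives
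$$2^{j-1}|e_j|\le(2^j-2^i)|e_j|\le2^i(|\varepsilon_i|+|\varepsilon_j|)+\sum_{l<j}2^l|q_l|.$$
In either case, applying (8) from $j$ to $J$ yields
$$2^J|e_J|\le2\sum_{l<J}2^l(|\varepsilon_l|+|q_l|).$$
This holds in every coordinate. Taking norms gives $\|e_J\|\le4\max_{l<J}a_l$.

2. Let $Z$ be the function with $J$ pieces, of slopes $+1,-1,+1,\dots$ from the left, that vanishes at $0$ and at $2^{2-J},\dots,\frac12,1$. Its breakpoints are midway between consecutive zeros. The curve $\sigma\mapsto\frac12(\sigma+Z(\sigma),\ \sigma-Z(\sigma))$ is a nondecreasing staircase. It is therefore the graph of $\partial g$ for a convex piecewise linear $g$, and for $\rho=1$ this $g$ has $W=Z$.

   Take $f(x)=x^2/2$, so that $\mathcal R=0$ and $s^*=0$. From $s_0=1$ we get $s_k=2^{-k}$. Hence $a_0=\dots=a_{J-2}=0$, while $a_{J-1}=2^{1-J}$.

3. For a box, take $f(x)=x$, the constraint $1\le z\le3$, and $\rho=1$. From $s_0=4$ the iterates are $4,2,1,0=s^*$. The corresponding errors $a_k$ are $0,0,1,0$. ∎

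**Semidefinite constraints.** Let the variables be real symmetric matrices with the Frobenius norm, and let $g$ be the indicator function of the positive semi-definite cone. Then $W(S)=|S|=(S^2)^{1/2}$. Here there is no coordinatewise argument. The inequality $\|\,|S|-|S'|\,\|\le\|S-S'\|$ (see [1]) is not enough either, since we need a bound in terms of other values of $W$. The next lemma supplies one.

**Lemma 11.** For symmetric $S,E$ of any order, let $\omega(\tau)=\|\,|S+\tau E|-|S|\,\|$. Then for $0\le\tau\le\frac12$,

$$\omega(\tau)\le2\tau\big(4\omega(\tfrac12)+\omega(1)\big)+\sqrt{\tau\big(4\omega(\tfrac12)^2+\omega(1)^2\big)}.$$

*Proof:*

1. Put $M=|S|$ and $X_\sigma=|S+\sigma E|-M$. The matrix
$$H(\sigma)=MX_\sigma+X_\sigma M+X_\sigma^2=(S+\sigma E)^2-S^2$$
is a quadratic polynomial in $\sigma$ that vanishes at $0$. Hence
$$H(\tau)=4\tau(1-\tau)H(\tfrac12)-\tau(1-2\tau)H(1).\tag{9}$$

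2. Let $X=X_\tau$ and $P=2M+X$, so that $-P\preceq X\preceq P$. We claim that there is a symmetric $Y$ with
$$PY+YP=2X,\qquad \|Y\|_2\le1.$$
With $P+tI$ in place of $P$, where $t>0$, this Lyapunov equation has a unique solution, which is symmetric. Each of its eigenpairs $(\lambda,v)$ satisfies $\lambda\,v^T(P+tI)v=v^TXv$, so $|\lambda|\le1$. Any limit point as $t\to0$ proves the claim.

3. Since $H(\tau)=\frac12(PX+XP)$, we have $\operatorname{tr}(YH(\tau))=\|X\|^2=\omega(\tau)^2$. Also, $MY+YM=X-\frac12(XY+YX)$ has Frobenius norm at most $2\omega(\tau)$. So for every $\sigma$,
$$|\operatorname{tr}(YH(\sigma))|\le2\omega(\tau)\omega(\sigma)+\omega(\sigma)^2.$$

4. Multiply (9) by $Y$ and take traces to get
$$\omega(\tau)^2\le2\tau\big(4\omega(\tfrac12)+\omega(1)\big)\omega(\tau)+\tau\big(4\omega(\tfrac12)^2+\omega(1)^2\big).$$
For nonnegative numbers, $x^2\le Bx+D$ implies $x\le B+\sqrt D$. ∎

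**Theorem 12.** For the semidefinite constraint, (2) holds with $L=2$ and $C=7$, for every $f$ and every matrix order. No constant below $5/3$, and in particular not $\varphi$, is valid for all fixed points of linear semidefinite programs of order 2.

*Proof:*

1. Take $k=0$ and $\mu=\max\{a_0,a_1\}$. Apply Lemma 11 with $S=s^*$ and $E=e_0$, and write $\omega_j=\omega(2^{-j})$. Let $r_j=e_j-2^{-j}e_0$. By (7) and the nonexpansiveness of $W$,
$$r_0=0,\qquad \|r_{j+1}\|\le\tfrac12(\|r_j\|+a_j),\qquad |a_j-\omega_j|\le\|r_j\|.$$
Hence $\|r_1\|\le\mu/2$, $\|r_2\|\le3\mu/4$, $\omega_0\le\mu$ and $\omega_1\le3\mu/2$. For $j\ge2$, Lemma 11 gives
$$\omega_j\le\beta_j:=\big(14\cdot2^{-j}+\sqrt{10}\cdot2^{-j/2}\big)\mu,$$
and so $\|r_{j+1}\|\le\|r_j\|+\beta_j/2$. Since $\beta_l\le\frac12\sum_{j\ge l}\beta_j$, for $l\ge2$ we obtain
$$a_l\le\|r_l\|+\beta_l\le\frac{3\mu}{4}+\frac12\sum_{j\ge2}\beta_j=\Big(\frac{17}{4}+\frac{\sqrt{10}+\sqrt5}{2}\Big)\mu\le7\mu.$$

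2. For the lower bound, take zero cost and the single equation $X_{22}=0$. Then $\mathcal R$ changes the sign of the $(2,2)$ entry. For small $\theta>0$, put $\theta_k=2^{-k}\theta$ and $\lambda_k=\theta_k/\sin\theta_k$. The half-angle formulas show that
$$s_k=\lambda_k\begin{pmatrix}\cos\theta_k&\sin\theta_k\\\sin\theta_k&-\cos\theta_k\end{pmatrix},\qquad w_k=\lambda_kI$$
is a run of ADMM. Every positive multiple of $\operatorname{diag}(1,-1)$ is a fixed point, and we choose the multiple $(\lambda_0+\lambda_1)/2$. Then $a_0=a_1$. Since $\lambda_k=1+\theta_k^2/6+O(\theta_k^4)$,
$$\lim_{l\to\infty}\frac{a_l}{a_0}=\frac{\lambda_0+\lambda_1-2}{\lambda_0-\lambda_1}\longrightarrow\frac53\qquad(\theta\to0).\qquad∎$$

We have not found the exact constant in Theorem 12, nor the exact value of $C_L$ for $L\ge3$.

**General cones.** Theorems 3 and 12 do not extend to arbitrary convex cones, even in three variables.

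**Theorem 13.** For every $L$ and $C$, inequality (2) fails for some strictly convex quadratic $f$ and some $g$ that is the indicator function of a polyhedral cone in $\mathbb R^3$.

*Proof:* Take $\rho=1$ and an odd $J>L$. Let $Z$ be as in the proof of Theorem 10, and let $g_0$ be the corresponding convex function. Both outer slopes of $Z$ are $+1$, so $g_0$ is finite everywhere. Since $Z(0)=0$, it is minimized at $0$. Thus we may write $g_0(\zeta)=\max_i(\alpha_i\zeta+\beta_i)\ge0$, with $g_0(0)=0$.

Put $G(\zeta,t)=\max_i(\alpha_i\zeta+\beta_it)$, which is nonnegative for $t\ge0$. For $\tau>0$ consider the polyhedral cone

$$\{(\zeta,\eta,t):\ t\ge0,\ \eta\ge\tau G(\zeta,\tau t)\}.$$

The projection of $(\sigma,-1/\tau,1/\tau)$ onto this cone has $\eta=\tau G(\zeta,\tau t)$. Writing $t=1/\tau+\theta$, the pair $(\zeta,\theta)$ minimizes

$$\tfrac12(\zeta-\sigma)^2+\tfrac12\theta^2+G(\zeta,1+\tau\theta)+\tfrac12\tau^2G(\zeta,1+\tau\theta)^2$$

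subject to $\theta\ge-1/\tau$. Comparison with $(0,0)$ shows that the minimizers stay bounded as $\tau\to0$. The objective converges locally uniformly, so they tend to $(\operatorname{prox}_{g_0}(\sigma),0)$. Therefore

$$W(\sigma,-1/\tau,1/\tau)=(Z(\sigma),1/\tau,1/\tau)+o(1).$$

Let $s^*=(0,-1/\tau,1/\tau)$ and $f(x)=\frac12\|x-s^*\|^2$. Then $\mathcal R$ is constantly $s^*$, and $s_k=s^*+(2^{-k},0,0)$ is a run. As $\tau\to0$, the errors $a_0,\dots,a_{J-2}$ tend to $0$, while $a_{J-1}$ tends to $2^{1-J}$. ∎

## 6 Example

A large rebound can occur at the end of the "constant step" regime of [2]. For $q>0$ and an integer $K\ge1$, consider the regular linear program

$$\min\ (0,1)\,x\quad\text{s.t.}\quad(q,1)\,x=(K+1)q^2,\quad x\ge0,$$

with $\rho=1$ and a cold start. Its solution is $x^*=((K+1)q,\ 0)$, and $w^*=x^*+(0,1)$.

Put $v=-Nc=(q,-q^2)/(1+q^2)$. Then $A^+b=x^*-(K+1)v$. For $1\le k\le K+1$ it follows that $u_k=0$ and $w_k=x^*-(K+1-k)v$. Hence

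$$a_K=\frac{1}{\sqrt{1+q^2}},\qquad a_{K+1}=1.$$

So the error can grow by an arbitrarily large factor at any prescribed pass after the first. For $q=7$ and $K=2$ we have $s^*=(21,-1)$, and the run begins as follows.

| $k$ | $s_k$ | $\lVert e_k\rVert$ | $a_k$ |
|---|---|---|---|
| 1 | $(20.72,\ 1.96)$ | 2.973 | 1 |
| 2 | $(20.86,\ 0.98)$ | 1.985 | 0.141 |
| 3 | $(21,\ 0)$ | 1 | 1 |
| 4 | $(21.14,\ -0.98)$ | 0.141 | 0.141 |

At pass 2, the second entry of $s_k$ has nearly the right magnitude but the wrong sign, and so $w_2$ is close to $w^*$. The error then grows sevenfold. The first two errors together predict the rebound to within two percent, since Theorem 3 gives $a_3\le\Phi(a_1,a_2)\approx1.02$.
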